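# A SHORT PROOF OF THE CONVERGENCE RATE OF GAUSSIAN VARIATIONAL APPROXIMATION FOR A POISSON MIXED MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* For Poisson regression with one predictor and a random intercept, Hall, Ormerod and Wand (2011) showed that Gaussian variational approximate estimators converge at rate $m^{-1/2}+n^{-1}$ when there are $m$ groups of size $n$. We give a short, elementary proof. As in their theorem, the predictor is nondegenerate and has an everywhere finite moment generating function, and estimation takes place in a fixed compact rectangle containing the true parameter. Their restriction that $m$ grow at most polynomially in $n$ is not needed, and the bound holds in every $L^p$ norm, $1\le p<\infty$, for all $m$ and $n$.

*Key words and phrases:* Conditional likelihood, generalized linear mixed models, longitudinal data analysis, moment bounds, rate of convergence.

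## 1. Introduction

Gaussian variational approximation replaces the log-likelihood of a generalized linear mixed model by a lower bound that is easier to compute (Ormerod and Wand (2012)). Each group contributes two extra parameters to the bound. The number of unknowns therefore grows with the sample, and this complicates the theory of the resulting estimators.

Hall, Ormerod and Wand (2011, Theorem 4) obtained the rate $m^{-1/2}+n^{-1}$ for a Poisson model with $m$ groups of size $n$. Their proof approximates the extra parameters uniformly over groups, and has three stages: consistency, a preliminary rate, and the final rate. We know of no other proof. Hall, Pham, Wand and Wang (2011) take this rate as an input to their derivation of limiting distributions, and Wang and Blei (2019) draw on that line of work in studying variational Bayes. Xu, Reid and Kong (2023) extend the theory to crossed random effects, while Westling and McCormick (2019) treat variational estimators with groups of bounded size. For exact and restricted maximum likelihood, Gao, Mo and Lyu (2026) give asymptotics with no restriction on the relative growth of $m$ and $n$.

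Here we obtain the rate in a single pass, without first proving consistency. The estimating equations trap the fitted mean of each group between two quantities whose positive and negative moments are bounded. It follows that the fitted mean is within order $n^{-1}$ of the observed mean. Up to an error of that order, the score for the slope is then a monotone function of the slope alone. Once the slope is controlled, the intercept and variance are handled as a sample mean and a sample variance. We keep the original assumptions on the predictor and the compact search region. No maximum over groups is ever taken, so we need no relation between $m$ and $n$.

Several ingredients are borrowed. The estimating equations, the link between the intercept score and the sum of the variational means, and the idea of approximating the random intercepts by those means are in Hall, Ormerod and Wand (2011). The monotone function just mentioned is the conditional likelihood score of Hausman, Hall and Griliches (1984); see Wooldridge (1999) for its unbiasedness under a conditional mean assumption alone. Our one probabilistic tool, proved below, is a weak form of the inequality of Marcinkiewicz and Zygmund (1937). Tracking all moments at once is a standard device, similar to the stochastic domination of Erdős, Knowles and Yau (2013).

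Section 2 defines the model and the estimators. The results are stated in Section 3 and proved in Section 4. Section 5 comments on the scope of the argument.

## 2. Simple Poisson Mixed Model

We observe pairs $(X_{ij},Y_{ij})$ for $1\le i\le m$ and $1\le j\le n$. The predictors $X_{ij}$ and the unobserved random intercepts $U_i$ are mutually independent. Each $X_{ij}$ is distributed as $X$, and each $U_i$ is $N(0,(\sigma^2)^0)$. Let $\mathcal F$ be the sigma-field generated by all of these variables. Given $\mathcal F$, the $Y_{ij}$ are independent and Poisson, with means

$$
M_{ij}\equiv\exp(\beta_0^0+\beta_1^0X_{ij}+U_i). \tag{2.1}
$$

A superscript $0$ marks a true parameter value.

Approximating the conditional law of $U_i$, given the data, by $N(\mu_i,\lambda_i)$ leads to a lower bound on the log-likelihood. Apart from terms free of the parameters, it is

$$
\begin{aligned}
\underline\ell(\beta_0,\beta_1,\sigma^2,\boldsymbol\mu,\boldsymbol\lambda)\equiv{}&\sum_{i=1}^m\sum_{j=1}^n\big\{Y_{ij}(\beta_0+\beta_1X_{ij}+\mu_i)-e^{\beta_0+\beta_1X_{ij}+\mu_i+\lambda_i/2}\big\}\\
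&-\frac m2\log\sigma^2-\frac1{2\sigma^2}\sum_{i=1}^m(\mu_i^2+\lambda_i)+\frac12\sum_{i=1}^m\log\lambda_i .
\end{aligned} \tag{2.2}
$$

Fix $C>1$, and let $(\widehat\beta_0,\widehat\beta_1,\widehat\sigma^2,\widehat{\boldsymbol\mu},\widehat{\boldsymbol\lambda})$ be any measurable choice of maximizer of (2.2) over

$$
|\beta_0|\le C,\quad|\beta_1|\le C,\quad C^{-1}\le\sigma^2\le C,\quad\boldsymbol\mu\in\mathbb R^m,\quad\boldsymbol\lambda\in(0,\infty)^m. \tag{2.3}
$$

Its first three components are the *Gaussian variational approximate estimators*.

## 3. Theoretical Results

In addition to the model of Section 2, we assume:

(B1) $E\{\exp(tX)\}<\infty$ for all real $t$;

(B2) $X$ is not almost surely constant;

(B3) $C>\max\{|\beta_0^0|,|\beta_1^0|,(\sigma^2)^0,1/(\sigma^2)^0\}$.

### 3.1. Properties of the maximizer

For the $i$th group, put

$$
\phi_i(t)\equiv\frac1n\sum_{j=1}^ne^{tX_{ij}},\qquad\gamma_i(t)\equiv\frac{\phi_i'(t)}{\phi_i(t)}.
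$$

The observed, true and fitted means of that group are

$$
\bar Y_i\equiv\frac1n\sum_{j=1}^nY_{ij},\qquad M_i\equiv e^{\beta_0^0+U_i}\phi_i(\beta_1^0),\qquad\widehat M_i\equiv e^{\widehat\beta_0+\widehat\mu_i+\widehat\lambda_i/2}\phi_i(\widehat\beta_1).
$$

Define also

$$
S_0\equiv\frac1m\sum_{i}\widehat\mu_i,\qquad
S_1\equiv\frac1{mn}\sum_{i,j}X_{ij}Y_{ij}-\frac1m\sum_{i}\widehat M_i\gamma_i(\widehat\beta_1),\qquad
S_2\equiv\frac1m\sum_{i}(\widehat\mu_i^2+\widehat\lambda_i)-\widehat\sigma^2 .
$$

**Theorem 1.** *Assume* (B3). *The maximum of* (2.2) *over* (2.3) *is attained, and every maximizer satisfies*

$$
\widehat\mu_i=n\widehat\sigma^2(\bar Y_i-\widehat M_i),\qquad\frac1{\widehat\lambda_i}=n\widehat M_i+\frac1{\widehat\sigma^2},\qquad1\le i\le m, \tag{3.1}
$$

*and*

$$
(\widehat\beta_0-\beta_0^0)S_0\ge0,\qquad(\widehat\beta_1-\beta_1^0)S_1\ge0,\qquad\{\widehat\sigma^2-(\sigma^2)^0\}S_2\ge0. \tag{3.2}
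$$

The inequalities (3.2) hold on the boundary of the search region as well as inside it. We therefore never have to show that the maximizer is an interior point.

### 3.2. Error bounds of order $m^{-1/2}+n^{-1}$

Write $\|Z\|_p\equiv(E|Z|^p)^{1/p}$.

**Theorem 2.** *Assume the model of Section 2 and* (B1)–(B3). *For each $1\le p<\infty$ there is a constant $K_p$, depending only on $p$, $C$, the true parameters and the distribution of $X$, such that for all $m,n\ge1$,*

$$
\|\widehat\beta_0-\beta_0^0\|_p+\|\widehat\beta_1-\beta_1^0\|_p+\|\widehat\sigma^2-(\sigma^2)^0\|_p\le K_p\,(m^{-1/2}+n^{-1}).
$$

*In particular, by Markov's inequality, each of the three errors is $O_p(m^{-1/2}+n^{-1})$ as $m$ and $n$ diverge in any manner.*

This contains Theorem 4 of Hall, Ormerod and Wand (2011). Their conditions (A1)–(A5), with the independence assumed in their Sections 2 and 3.2, describe the model above. Their (A7) and (A11) are our (B1) and (B3). Their (A8), that the logarithmic derivative of the moment generating function of $X$ is invertible, implies (B2). We use no other condition. In particular we do without their (A10), which bounds $m$ by a power of $n$.

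## 4. Proofs

Section 4.1 proves Theorem 1, and Section 4.2 sets out the rules for handling moments. Theorem 2 is proved in Section 4.3, where we treat in turn the fitted group means, the slope, and the remaining two parameters.

### 4.1. Proof of Theorem 1

On the region (2.3), $\underline\ell$ is at most a function of the data plus

$$
\sum_i\big\{n\bar Y_i\mu_i-(\mu_i^2+\lambda_i)/(2C)+\tfrac12\log\lambda_i\big\}.
$$

Each summand is bounded above, and tends to $-\infty$ as $(\mu_i,\lambda_i)$ leaves compact subsets of $\mathbb R\times(0,\infty)$. Since $\underline\ell$ is continuous, its maximum is attained.

Setting the derivatives in $\mu_i$ and $\lambda_i$ to zero gives (3.1). At a maximizer, the derivatives in $\beta_0$, $\beta_1$ and $\sigma^2$ are, respectively,

$$
n\sum_i(\bar Y_i-\widehat M_i)=\frac{mS_0}{\widehat\sigma^2},\qquad mnS_1,\qquad\frac{mS_2}{2\widehat\sigma^4}.
$$

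By (B3), moving any one of these parameters toward its true value keeps it in the region, and so cannot increase $\underline\ell$. This gives (3.2). $\square$

### 4.2. Moment bounds

Let $a=a(m,n)>0$ be nonrandom. We write $Z=O_L(a)$ if, for each finite $p\ge1$, $\|Z\|_p/a$ is bounded uniformly in $m$, $n$ and any indices $i,j$ carried by $Z$. By the inequalities of Minkowski and Cauchy–Schwarz,

$$
O_L(a)+O_L(b)=O_L(a+b),\qquad O_L(a)\,O_L(b)=O_L(ab),
$$

and an average of $O_L(a)$ variables is $O_L(a)$. These rules require no independence, and we use them without comment. Independence enters through the following fact.

**Lemma.** *If $Z_1,\dots,Z_k$ are $O_L(1)$ and, given some sigma-field, are independent with zero means, then $k^{-1}\sum_lZ_l=O_L(k^{-1/2})$.*

*Proof.* Let $p$ be a positive integer, and expand $E(\sum_lZ_l)^{2p}$. A term vanishes if some index occurs in it exactly once. Each remaining term involves at most $p$ distinct indices, so there are at most $k^pp^{2p}$ of them. By Hölder's inequality, each is at most $\max_l\|Z_l\|_{2p}^{2p}$. Hence $\|\sum_lZ_l\|_{2p}\le p\,k^{1/2}\max_l\|Z_l\|_{2p}$. $\square$

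The variables $e^{t|X_{ij}|}$ and $e^{t|U_i|}$ are $O_L(1)$ for each fixed $t$, by (B1) and normality. Hence so are $X_{ij}$, $U_i$ and $M_{ij}$. So too is $Y_{ij}$, because the moments of a Poisson variable are polynomials in its mean.

Put

$$
T_i\equiv\frac1n\sum_j(1+|X_{ij}|)e^{C|X_{ij}|}=O_L(1).
$$

For $|t|\le C$, both $\phi_i(t)$ and $|\phi_i'(t)|$ are at most $T_i$. Also $\phi_i(t)\phi_i(-t)\ge1$, by the Cauchy–Schwarz inequality. Therefore

$$
T_i^{-1}\le\phi_i(t)\le T_i\quad\text{and}\quad|\gamma_i(t)|\le T_i^2\qquad\text{for all }|t|\le C. \tag{4.1}
$$

In particular, $M_i$ and $1/M_i$ are $O_L(1)$. The Lemma, applied given $\mathcal F$ to the variables $(Y_{ij}-M_{ij})/M_i$ for $1\le j\le n$, shows that

$$
\xi_i\equiv\bar Y_i/M_i-1=O_L(n^{-1/2}),\qquad E(\xi_i\mid\mathcal F)=0. \tag{4.2}
$$

### 4.3. Proof of Theorem 2

Put $r\equiv m^{-1/2}+n^{-1}$. We must show that the three errors are $O_L(r)$. Each is at most $2C$, which settles the case $n=1$, so assume $n\ge2$. The inequalities (3.2) will be used through the observation that

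$$
|a|\le|a+b|\quad\text{whenever }ab\ge0. \tag{4.3}
$$

#### 4.3.1. The fitted group means

By (3.1), $0<\widehat\lambda_i\le\widehat\sigma^2\le C$. Define the positive variables

$$
A_i\equiv\bar Y_i+n^{-1},\qquad G_i\equiv\exp(\widehat\beta_0-\widehat\sigma^2+\widehat\lambda_i/2)\,\phi_i(\widehat\beta_1).
$$

By (4.1), $G_i$ and $1/G_i$ are at most $e^{2C}T_i$, and so are $O_L(1)$. Clearly $A_i=O_L(1)$. If $\xi_i\ge-1/2$ then $1/A_i\le2/M_i$, and otherwise $1/A_i\le n\le4n\xi_i^2$. Thus (4.2) gives $1/A_i=O_L(1)$ as well.

The first equation in (3.1) can be written as

$$
\log(\widehat M_i/G_i)=\widehat\mu_i+\widehat\sigma^2=n\widehat\sigma^2(A_i-\widehat M_i). \tag{4.4}
$$

It follows that *$\widehat M_i$ lies between $G_i$ and $A_i$*, since otherwise the two ends of (4.4) would have opposite signs. Consequently $\widehat M_i$ and $1/\widehat M_i$ are $O_L(1)$. As $|\log x|\le x+1/x$, (4.4) also gives $\widehat\mu_i=O_L(1)$. Returning to (3.1), we conclude that

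$$
\widehat M_i=\bar Y_i+O_L(n^{-1}),\qquad\widehat\lambda_i\le1/(n\widehat M_i)=O_L(n^{-1}). \tag{4.5}
$$

#### 4.3.2. The slope

Let $\delta\equiv\widehat\beta_1-\beta_1^0$ and

$$
D\equiv\frac1m\sum_i\bar Y_i\{\gamma_i(\widehat\beta_1)-\gamma_i(\beta_1^0)\}.
$$

We bound $|D|$ from below and from above. For $|t|\le C$, differentiation and (4.1) give

$$
\gamma_i'(t)=\frac{1}{n^2\phi_i(t)^2}\sum_{j<k}(X_{ij}-X_{ik})^2e^{t(X_{ij}+X_{ik})}\ge\frac{V_i}{T_i^2},
$$

where

$$
V_i\equiv\frac1{n^2}\sum_{j<k}(X_{ij}-X_{ik})^2e^{-C|X_{ij}|-C|X_{ik}|}=O_L(1).
$$

Hence $D$ is a nonnegative multiple of $\delta$, and

$$
|D|\ge\bar H\,|\delta|,\qquad\text{where }\ \bar H\equiv\frac1m\sum_iH_i,\quad H_i\equiv\frac{\bar Y_iV_i}{T_i^2}. \tag{4.6}
$$

The $H_i$ are independent, identically distributed and $O_L(1)$, since $T_i\ge1$. Their mean is $h\equiv E(M_1V_1/T_1^2)$, and the Lemma gives $\bar H-h=O_L(m^{-1/2})$. Moreover, $h$ is bounded away from zero uniformly in $n\ge2$. Indeed, by the Cauchy–Schwarz inequality,

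$$
h\ge\frac{(EV_1)^2}{E(V_1T_1^2/M_1)}.
$$

The denominator is bounded, and $EV_1$ is $(n-1)/(2n)$ times a constant that is positive by (B2).

For the upper bound, (3.2) implies $DS_1\ge0$, so $|D|\le|D+S_1|$ by (4.3). Now

$$
D+S_1=\frac1{mn}\sum_{i,j}\{X_{ij}-\gamma_i(\beta_1^0)\}Y_{ij}+\frac1m\sum_i(\bar Y_i-\widehat M_i)\gamma_i(\widehat\beta_1).
$$

The last term is $O_L(n^{-1})$, by (4.1) and (4.5). In the first term we may replace $Y_{ij}$ by $Y_{ij}-M_{ij}$, because $\sum_j\{X_{ij}-\gamma_i(\beta_1^0)\}M_{ij}=0$ by the definition of $\gamma_i$. The Lemma, applied given $\mathcal F$ to these $mn$ summands, then yields

$$
D=O_L\{(mn)^{-1/2}+n^{-1}\}. \tag{4.7}
$$

Since $|\delta|\le2C$, (4.6) and (4.7) give

$$
h|\delta|\le|D|+2C\,|\bar H-h|=O_L(r).
$$

Thus $\widehat\beta_1-\beta_1^0=O_L(r)$.

#### 4.3.3. The intercept and the variance

Let $R_i\equiv\widehat M_i/M_i$. Section 4.3.1 shows that $1/R_i=O_L(1)$, and by (4.2) and (4.5),

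$$
R_i-1=\xi_i+O_L(n^{-1})=O_L(n^{-1/2}).
$$

The bounds $1-1/x\le\log x\le x-1$ give $0\le x-1-\log x\le(x-1)^2/x$ for all $x>0$. Therefore $\log R_i=\xi_i+O_L(n^{-1})$. On the other hand, by definition,

$$
\log R_i=\widehat\beta_0-\beta_0^0+\widehat\mu_i-U_i+\tfrac12\widehat\lambda_i+\int_{\beta_1^0}^{\widehat\beta_1}\gamma_i(t)\,dt.
$$

The integral is at most $T_i^2|\delta|=O_L(r)$ in absolute value, and $\widehat\lambda_i=O_L(n^{-1})$. Writing $Z_i\equiv U_i+\xi_i$, we obtain

$$
\widehat\beta_0-\beta_0^0+\widehat\mu_i=Z_i+O_L(r). \tag{4.8}
$$

The $Z_i$ are independent, identically distributed and $O_L(1)$. By (4.2), $EZ_i=0$ and $EZ_i^2=(\sigma^2)^0+E\xi_i^2=(\sigma^2)^0+O(n^{-1})$. So the Lemma gives

$$
\frac1m\sum_iZ_i=O_L(r),\qquad\frac1m\sum_iZ_i^2=(\sigma^2)^0+O_L(r). \tag{4.9}
$$

Averaging (4.8) over $i$, and using (3.2), (4.3) and (4.9), we find that

$$
|\widehat\beta_0-\beta_0^0|\le|\widehat\beta_0-\beta_0^0+S_0|=O_L(r).
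$$

Now (4.8) reduces to $\widehat\mu_i=Z_i+O_L(r)$, whence $\widehat\mu_i^2=Z_i^2+O_L(r)$. By (3.2), (4.3), (4.5) and (4.9),

$$
|\widehat\sigma^2-(\sigma^2)^0|\le|\widehat\sigma^2-(\sigma^2)^0+S_2|=\Big|\frac1m\sum_i(\widehat\mu_i^2+\widehat\lambda_i)-(\sigma^2)^0\Big|=O_L(r).
$$

This completes the proof. $\square$

## 5. Discussion

When $m$ is very large compared with $n$, there are groups whose counts are all zero, and no approximation to the $U_i$ can be accurate in every group. The proof above needs accuracy only on average. The bound on $\widehat M_i$ drawn from (4.4) holds for every sample, so such groups need no separate treatment.

The argument gives a little more than was stated. It uses only (3.1) and (3.2), so Theorem 2 also holds for any measurable choice of local maximizer in (2.3). In addition, (4.6) and (4.7) show that $\widehat\beta_1-\beta_1^0=O_p\{(mn)^{-1/2}+n^{-1}\}$ as $m\to\infty$ with $n\ge2$, because $\bar H\ge h/2$ with probability tending to one.

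We have not addressed limiting distributions, or whether the term $n^{-1}$ can be improved. Hall, Pham, Wand and Wang (2011) give finer expansions when $n/m\to0$ and $m$ is bounded by a power of $n$. Our proof relies on the compact search region, and on the fact that a random intercept multiplies all the means in its group by one factor. Random slopes and other link functions would need further ideas.

## References

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14**, 1837-1926.

Gao, Z., Mo, H. and Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

Hall, P., Ormerod, J. T. and Wand, M. P. (2011). Theory of Gaussian variational approximation for a Poisson mixed model. *Statist. Sinica* **21**, 369-389.

Hall, P., Pham, T., Wand, M. P. and Wang, S. S. J. (2011). Asymptotic normality and valid inference for Gaussian variational approximation. *Ann. Statist.* **39**, 2502-2532.

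Hausman, J., Hall, B. H. and Griliches, Z. (1984). Econometric models for count data with an application to the patents-R&D relationship. *Econometrica* **52**, 909-938.

Marcinkiewicz, J. and Zygmund, A. (1937). Sur les fonctions indépendantes. *Fund. Math.* **29**, 60-90.

Ormerod, J. T. and Wand, M. P. (2012). Gaussian variational approximate inference for generalized linear mixed models. *J. Comput. Graph. Statist.* **21**, 2-17.

Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.* **114**, 1147-1161.

Westling, T. and McCormick, T. H. (2019). Beyond prediction: A framework for inference with variational approximations in mixture models. *J. Comput. Graph. Statist.* **28**, 778-789.

Wooldridge, J. M. (1999). Distribution-free estimation of some nonlinear panel data models. *J. Econometrics* **90**, 77-97.

Xu, L., Reid, N. and Kong, D. (2023). Gaussian variational approximation with composite likelihood for crossed random effect models. arXiv:2310.12485.
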